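# Tensor Train Ranks of Ground State Projections: Polylogarithmic Growth and the Failure of Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ground state projection (GSP) of a gapped spin chain of $d$ sites has operator-norm approximations whose rank across one prescribed cut is independent of $d$. We ask what rank is needed when a single tensor train must serve all cuts. For spin chains with a unique gapped ground state, we prove that rank $(\log d)^{C\log(1/\varepsilon)}$ suffices for error $\varepsilon$. At fixed error, earlier results give $\exp(\tilde O(\sqrt{\log d}))$. Our bound extends to unbounded, confining on-site terms, provided that the interactions have bounded rank, norm and commutators, and that the Schmidt coefficients of the ground state decay algebraically. In this class the worst-case rank at any fixed error below $1/2$ is $(\log d)^{\Theta(1)}$, although the ground state itself can require rank $\exp(c\sqrt{\log d})$. Even three-level spin chains can require rank $c\log\log d$ for the GSP.

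## 1. Introduction

A tensor network avoids the curse of dimensionality when its ranks grow slowly with the number $d$ of sites. For gapped nearest neighbor Hamiltonians, Hastings [H07] and, for unbounded on-site terms, Ali [A] approximate the ground state projection $P_0$ by a product $BLR$. The factors $L$ and $R$ act on the two sides of a chosen cut, and $B$ acts within distance $l$ of it. The operator-norm error is $Ce^{-cl}$. Given some regularity of $B$, it is inferred in [A] that the ranks of $P_0$ saturate as $d\to\infty$.

The approximant changes with the cut, however, and a tensor network is a single operator. This suggests a question:

> Do the ranks of $P_0$ still saturate when one approximant has to serve every cut? If not, how fast must they grow?

### 1.1. Tensor Trains and Operator-Norm Ranks

An operator on $\mathcal H=\mathcal H_1\otimes\dots\otimes\mathcal H_d$ has *rank* at most $r$ if it is a tensor train (TT)
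$$K=\sum_{k_1,\dots,k_{d-1}=1}^r K^1_{k_1}\otimes K^2_{k_1k_2}\otimes\dots\otimes K^d_{k_{d-1}}$$
with bounded factors. Rank is subadditive and submultiplicative. For a product of operators on disjoint intervals, it is at most the largest rank of a factor. We study
$$r_\varepsilon(P_0)=\min\{\operatorname{rank}K:\ \|K-P_0\|\le\varepsilon\}.$$
Since $K=I/2$ has error $1/2$, only $\varepsilon<1/2$ is of interest.

For vectors, the cuts can be treated separately. A vector that is within $\delta$ of Schmidt rank $r$ at every cut is within $\sqrt d\,\delta$ of a TT of rank $r$ [O]. This fact, the *TT-SVD bound*, relies on the Hilbert norm and does not apply to the operator norm.

### 1.2. Contribution

**Previous Work.** Operator-norm bounds across one cut appear in [H07, A, AHS]. In [AHL+] it is shown that testing a bipartite state can be much cheaper than preparing it.

For gapped frustration-free sums of projections, the detectability lemma [AALV, AAV] bounds $r_\varepsilon(P_0)$ independently of $d$. For general gapped spin chains at fixed $\varepsilon$, approximating the ground state gives $\exp(\tilde O(\log^{3/4}d))$ [AKLV]. The best bound we know comes from approximating $e^{-\beta H}$ with $\beta=O(\log(1/\varepsilon))$. By [KAA, Theorem 3],
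$$r_\varepsilon(P_0)\le\exp\big(O(\sqrt{\log d}\,\log\log d)\big).\tag{1.1}$$
The exponent $1/2$ also governs propagators. It is optimal for them when exponentially decaying interactions are allowed [MKVK].

**This Work.**

1. We replace (1.1) by a power of $\log d$. The bound covers all spin chains with a unique gapped ground state, as well as the unbounded Hamiltonians of Assumption 2.1.
2. We show that a power of $\log d$ is necessary under Assumption 2.1, and that saturation fails even for spin chains.
3. We show that, under Assumption 2.1, the projection can be superpolynomially cheaper than the vector onto which it projects.

The known techniques that we use are credited where they appear.

**Outline.** Section 2 states and discusses the results. Section 3 proves the upper bound and Section 4 the lower bounds. The lemmas of Section 3 are proved in Appendix A.

## 2. Main Result and Discussion

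### 2.1. Main Result

The spaces $\mathcal H_j$ are separable and may be infinite-dimensional.

**Assumption 2.1.** Let $H=\sum_{j=1}^dH_j+\sum_{j=1}^{d-1}\Phi_j$ with self-adjoint terms. Here $H_j$ acts on site $j$ and has $\min\operatorname{spec}H_j=0$, while $\Phi_j$ acts on sites $j,j+1$.

1. *(Gap.)* The lowest eigenvalue is simple, with unit eigenvector $\psi$ and gap at least $\Delta>0$. We put $P_0=|\psi\rangle\langle\psi|$.
2. *(Interaction rank and strength.)* $\Phi_j=\sum_{s=1}^{r_0}A_{j,s}\otimes B_{j,s}$ with $\sum_s\|A_{j,s}\|\|B_{j,s}\|\le J$.
3. *(Commutators.)* $\Phi_j$ preserves the domains of $H_j$ and $H_{j+1}$, and its commutators with them have norm at most $J$.
4. *(Confinement.)* The spectral subspace of $H_j$ for $[0,E]$ has dimension at most $C_0(1+E)^\nu$.
5. *(Schmidt decay.)* At every cut, the ordered Schmidt coefficients of $\psi$ satisfy $\sum_{\mu>r}\sigma_\mu^2\le C_0r^{-2\alpha}$ for all $r\ge1$, where $\alpha>0$.

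Constants $C,c>0$ depend only on $\Delta,J,r_0,C_0,\nu,\alpha$.

**Remark 2.2.** By a *spin chain* we mean a chain with uniformly bounded local dimensions and uniformly bounded terms. For spin chains, only (1) is a hypothesis: (2)–(4) are immediate, and (5) is Hastings' area law [H07, Eq. (28)].

In infinite dimension, we add to the setting of [A] uniqueness of the ground state, finite interaction rank, (4) and (5). Condition (4) holds, for example, for the Laplacian on a cube.

**Main Result** (Theorems 3.10 and 4.2). *Let $d\ge3$ and $0<\varepsilon<1/2$. Under Assumption 2.1,*
$$r_\varepsilon(P_0)\le(\log d)^{C\log(1/\varepsilon)}.\tag{2.1}$$
*Conversely, for all large $d$ there are Hamiltonians satisfying Assumption 2.1 with absolute constants such that, respectively:*

1. *$r_\varepsilon(P_0)\ge c_\varepsilon\log d$;*
2. *$H$ is a three-level spin chain and $r_\varepsilon(P_0)\ge c_\varepsilon\log\log d$;*
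3. *every vector within distance $1/2$ of $\psi$ has TT rank at least $e^{c\sqrt{\log d}}$.*

### 2.2. Implications

**Hierarchical Ranks.** At fixed accuracy, the worst-case growth under Assumption 2.1 is $(\log d)^{\Theta(1)}$. Saturation at each cut therefore does not imply saturation of a tensor train. By item 2, the detectability lemma has no bounded-rank counterpart for frustrated spin chains.

**Pure Ground States.** It is noted in [A] that an operator-norm approximation of $P_0$ does not immediately give one of $\psi$. Item 3 and (2.1) show that the two ranks are not even polynomially related.

**Limitations.** The bound (2.1) is an existence statement. We do not determine the optimal power of $\log d$ or the optimal dependence on $\varepsilon$. For spin chains, our upper and lower bounds do not match.

## 3. Proof of (2.1)

We approximate $P_0$ by a product of local tests. A test can disturb $\psi$, and such errors add up along the chain, so each must be smaller than $1/d$. A test can also fail to damp excitations completely, but here constant accuracy is enough.

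The two accuracies can be separated: if $F\psi$ is tiny, so is $AF\psi$, however crudely $A$ is approximated. Local operators $F$ that almost annihilate $\psi$ were constructed in [H06], with rank polynomial in the inverse error. Our main task is to find such operators with rank *polylogarithmic* in the inverse error.

**Conventions.** Append one-dimensional sites, so that the chain is indexed by $\mathbb Z$. Write $\langle A\rangle=\langle\psi,A\psi\rangle$ and
$$h_j=H_j+\Phi_j-\langle H_j+\Phi_j\rangle,\qquad H_{(x,y]}=\sum_{x<j\le y}h_j .$$
After a shift, $H=\sum_jh_j$ and $H\psi=0$. Define
$$\xi_x=H_{(-\infty,x]}\psi=-H_{(x,\infty)}\psi,\qquad\text{so that}\qquad H_{(x,y]}\psi=\xi_y-\xi_x.\tag{3.1}$$

Let $m=\lceil C_1\log d\rceil$. We use three terms, with constants independent of $C_1$:

- A quantity is *moderate* if it is at most $m^C$.
- A quantity is *negligible* if it is at most $Cd^Ce^{-cm}$. We write $\approx$ for equality up to negligible norm.
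- An operator is *cheap* if its norm and rank are moderate.

The constant $C_1$ is chosen last. It makes $m$ large, and it makes each negligible quantity smaller than the finitely many inverse powers of $m$ and $d$ that occur.

**Lemma 3.1.** *The norms of $H_j\psi$, $H_j\Phi_i\psi$ and $\xi_x$ are at most $C$, and $\|H_j^2\psi\|\le Cd$. If $\mathcal L,\mathcal R$ are a left and a right half-line at distance $\ell$, then the reduced states of $\psi$ satisfy*
$$\|\rho_{\mathcal{LR}}-\rho_{\mathcal L}\otimes\rho_{\mathcal R}\|_1\le Ce^{-c\ell}.\tag{3.2}$$

Divide the sites into *blocks* of length $m$, with Hilbert spaces $\mathcal B_i$. On this scale, the canonical form of $\psi$ [V] is close to a renormalization fixed point in the sense of [VCL+]. Related uses of (3.2) appear in [DB].

**Lemma 3.2.** *There are finite-dimensional spaces $E_i$, unit vectors $\omega_i\in E_i\otimes E_i$ and isometries $V_i:E_{i-1}\otimes E_i\to\mathcal B_i$ such that*
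$$\psi\approx\psi':=\Big(\bigotimes_iV_i\Big)\bigotimes_i\omega_i .$$

For an interval $\mathcal I=[i,k]$ of blocks, define the isometry
$$W_{\mathcal I}(u\otimes v)=(V_i\otimes\dots\otimes V_k)(u\otimes\omega_i\otimes\dots\otimes\omega_{k-1}\otimes v)$$
and the projection $Q_{\mathcal I}=W_{\mathcal I}W_{\mathcal I}^*$. These projections commute and fix $\psi'$. Overlapping intervals satisfy $Q_{\mathcal I}Q_{\mathcal I'}=Q_{\mathcal I\cup\mathcal I'}$, and $Q_{\mathbb Z}=|\psi'\rangle\langle\psi'|$. If $X$ acts on $\mathcal I$ without its two end blocks, the end isometries cancel in $W_{\mathcal I}^*XW_{\mathcal I}$. Hence
$$Q_{\mathcal I}XQ_{\mathcal I}=\langle\psi',X\psi'\rangle Q_{\mathcal I}.\tag{3.3}$$
The $Q_{\mathcal I}$ may have large rank. They serve only in the analysis.

**Lemma 3.3.** *If $x$ and $x+1$ lie in block $i$, then $\xi_x\approx\xi_x':=Q_{(-\infty,i-1]}Q_{[i+1,\infty)}\xi_x$.*

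Group the blocks into *cells* of $2m+3$ blocks. The *window* of a cell is the cell without its two end blocks. Let $x_a$ be the middle site of the central block of cell $a$. For a cell index $a$, we abbreviate $\xi_{x_a},\xi'_{x_a}$ to $\xi_a,\xi_a'$.

The next lemma is the central step. A projection that describes $\psi$ only roughly can remove the boundary term $\xi_a$ with exponential accuracy.

**Lemma 3.4.** *Fix $p\ge1$ and put $\eta=m^{-p}$. For each cell $a$ there are an orthogonal projection $\Pi_a$ on its window and a scalar $|\lambda_a|\le C\eta$ such that:*

- (a) *$\|(I-\Pi_a)\psi'\|\le\eta$;*
- (b) *$\|\Pi_aX\Pi_a\|\le|\langle X\rangle|+\eta\|X\|$ for $X$ acting on the central block;*
- (c) *$\Pi_a\le\mathbf 1[H_j\le\Lambda]$ for all $j$ in the window;*
- (d) *$\Pi_a(\xi_a-\lambda_a\psi)\approx0$.*

*The rank of $\Pi_a$ and the number $\Lambda$ are moderate, with exponents depending on $p$.*

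Put $N_a=I-\Pi_a$. By (3.3) and (a), $\|N_bQ_{\text{cell }b}\|\le\eta$. Thus, for a finite set $\mathcal T$ of cells other than $a$,
$$\Big\|\prod_{b\in\mathcal T}N_b\,v\Big\|\le C\eta^{|\mathcal T|}\qquad(v=\psi'\text{ or }v=\xi_a').\tag{3.4}$$
Moving to the nearest cells where $\Pi_b=1$ gives a local, low-rank formula for $\xi_a$.

**Lemma 3.5.** *There are cheap operators $Y_a$, acting on cells $a-m,\dots,a+m$, with $Y_a\psi\approx\xi_a$.*

We now average over many cuts to make these corrections small in norm. Fix an integer $p$ such that $M=m^p$ satisfies
$$\sqrt{2m/M}\,\big(1+\sup_a\|Y_a\|\big)\le m^{-2}.\tag{3.5}$$
From here on, $\Pi_a,N_a,\lambda_a$ refer to $\eta=1/M$, while the $Y_a$ remain unchanged.

Group the cells into *segments* $\mathcal S_i$ of $M$ cells, and put $Q_i=Q_{\mathcal S_i\cup\mathcal S_{i+1}}$. For fixed $i$, define
$$\mathcal A=\mathcal S_{i-1}\cup\mathcal S_{i+2},\qquad S=\mathbf 1\Big[\sum_{a\in\mathcal A}N_a\le m\Big],\qquad \bar H=\frac1M\sum_{a\in\mathcal S_{i-1}}H_{(x_a,x_{a+3M}]}-\frac1M\Phi_y,$$
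where $y=\max_{a\in\mathcal A}x_a$. Removing $\Phi_y$ ensures that every site on which $\bar H$ acts carries an on-site term with weight at least $1/M$.

**Lemma 3.6.** *$S$ is cheap and $S\psi\approx\psi$. There is a cheap $Z$, acting within $m$ cells of $\mathcal A$, with $\|Z\|\le1/m$ and $(\bar H-Z)\psi\approx0$.*

A gap of $H$ need not give a gap of its restrictions. The following substitute is enough.

**Lemma 3.7.** *For every $\theta>0$ there is $C_\theta$ such that, for $C_1$ large,*
$$\bar H\ge\Delta(I-Q_i)-\theta-C_\theta(I-S).$$

To obtain a bounded operator from $\bar H-Z$, we use the functions
$$f(x)=1-\frac{\sin x}x=1-\int_0^1\cos(tx)\,dt,\qquad g(x)=\frac{f(x)}x=\int_0^1(1-t)\sin(tx)\,dt .$$

**Lemma 3.8.** *The operators $f(\bar H)$ and $g(\bar H)$ can be approximated, within any fixed inverse power of $m$, by cheap operators on the same sites.*

Multiplying $\bar H-Z$ from the left by a suitable approximation of $g(\bar H)$ yields the local tests.

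**Lemma 3.9.** *There are cheap operators $0\le T_i\le I$, acting on $\mathcal S_{i-2}\cup\dots\cup\mathcal S_{i+3}$ without its two end blocks, such that*
$$T_i\psi\approx0,\qquad T_i\ge c\big(I-Q_i-\tfrac1{10}I\big).$$

**Theorem 3.10.** *Under Assumption 2.1, the bound (2.1) holds for $d\ge3$ and $0<\varepsilon<1/2$.*

*Proof.* If $\varepsilon<1/d$, the TT-SVD bound for $\psi$ gives $r_\varepsilon(P_0)\le(Cd/\varepsilon)^C\le\varepsilon^{-C'}$, which implies (2.1). Assume therefore that $\varepsilon\ge1/d$.

Put $Q_i^+=Q_{i-2}\cdots Q_{i+2}$. By (3.3), $\|T_iQ_i^+\|=\|T_i\psi'\|$ is negligible. Compress the inequality of Lemma 3.9 by $I-Q_i^+$. Up to a negligible error, this gives
$$T_i\ge c(I-Q_i)-\tfrac c{10}(I-Q_i^+)\ge c(I-Q_i)-\tfrac c{10}\sum_{|k-i|\le2}(I-Q_k).$$
Label by $1,\dots,n$ the indices for which $\mathcal S_i\cup\mathcal S_{i+1}$ meets the original chain. All other $Q_i$ equal $I$. Summing gives, again up to a negligible error,
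$$\sum_{i=1}^nT_i\ge\frac c2\sum_i(I-Q_i)\ge\frac c2(I-P_0).\tag{3.6}$$

We follow the proof of the detectability lemma in [AAV]. Let $K=(I-T_n)\cdots(I-T_1)$. At most six factors act across any cut, so $K$ is cheap. Also $K\psi\approx\psi\approx K^*\psi$.

For a unit vector $\chi_0\perp\psi$, put $\chi_k=(I-T_k)\chi_{k-1}$ and $a_k=\|T_k^{1/2}\chi_{k-1}\|$, with $a_k=0$ for $k>n$. Then $a_k^2\le\|\chi_{k-1}\|^2-\|\chi_k\|^2$ and $\|\chi_k-\chi_{k-1}\|\le a_k$. Since $T_i$ commutes with $T_k$ for $k\ge i+6$,
$$\|T_i^{1/2}\chi_n\|\le a_i+\dots+a_{i+5},\qquad\text{so}\qquad\sum_i\langle\chi_n,T_i\chi_n\rangle\le36(1-\|\chi_n\|^2).$$
As $P_0\chi_n\approx0$, (3.6) gives $\|\chi_n\|\le1-c'$ for a constant $c'>0$.

Thus $K\approx P_0+K'$, where $K'=(I-P_0)K(I-P_0)$ has norm at most $1-c'$. For $s=\lceil C\log(1/\varepsilon)\rceil$ we obtain $\|K^s-P_0\|\le\varepsilon$. The rank of $K^s$ is at most $m^{Cs}$. ∎

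## 4. Lower Bounds

Our examples consist of many uncoupled copies of a short chain, which we call a *molecule*. Leftover sites are uncoupled and gapped, which cannot decrease any rank. An approximation of the full GSP must preserve the ground state of some molecule almost exactly. The usual rank-versus-error argument for such operators [AKLV] then excludes long plateaus in the Schmidt spectrum.

**Lemma 4.1.** *Let $\varepsilon<1/2$, and fix a cut in a molecule. Let the unit vector $\phi$ be a multiple of $u+\beta z$, where:*

- *$u$ is a unit product vector across the cut;*
- *$z$ is within distance $1$ of a vector with exactly $s$ Schmidt coefficients, all in $[\frac12,\frac32]$;*
- *$0<\beta\le1/s$.*

*If $P=|\phi\rangle\langle\phi|$ and $N\ge\beta^{-2}$, then $r_\varepsilon(P^{\otimes N})\ge c_\varepsilon s$.*

*Proof.* We may assume that $s$ is large, and $o(1)$ refers to $s\to\infty$. Note that $\|z\|\asymp\sqrt s$. Let $K$ have rank $r$ and satisfy $\|K-P^{\otimes N}\|\le\varepsilon$. Put
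$$\iota_iv=\phi^{\otimes(i-1)}\otimes v\otimes\phi^{\otimes(N-i)},\qquad K_i=\iota_i^*K\iota_i .$$
Then $K_i$ is a sum of $r$ products across the cut, and $\|K_i-P\|\le\varepsilon$.

The projections $\iota_i(I-P)\iota_i^*$ are mutually orthogonal and annihilate $\phi^{\otimes N}$. Hence $\sum_i\|(I-P)K_i\phi\|^2\le\varepsilon^2$. Choose $i$ with $\|(I-P)K_i\phi\|\le\varepsilon\beta$. Since $\|(I-P)u\|\le\beta\|z\|=o(1)$,
$$\|(I-P)K_iu\|\le\varepsilon\beta(1+\|z\|),\qquad PK_iu=\mu(u+\beta z),\quad|\mu|\ge1-\varepsilon-o(1).$$
The vector $(K_iu-\mu u)/(\mu\beta)$ has Schmidt rank at most $r+1$. It approximates $z$ with relative error at most $\varepsilon/(1-\varepsilon)+o(1)$. By the Eckart–Young theorem,
$$1-\frac{9(r+1)}s\le\Big(\frac\varepsilon{1-\varepsilon}\Big)^2+o(1),$$
and the claim follows. ∎

**Theorem 4.2.** *For all large $d$ there are Hamiltonians satisfying Assumption 2.1 with absolute constants that realize items 1–3 of the Main Result.*

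*Proof.* Put $q_i=100^i$ for $1\le i\le s$. For $0\le E\le1$, the matrix
$$C^E_{ij}=\frac{2\sqrt{q_iq_j}}{q_i+q_j+E}$$
has diagonal entries in $[0.99,1]$ and off-diagonal row sums at most $4/9$. Its eigenvalues therefore lie in $[\frac12,\frac32]$.

*Item 1.* The molecule has two sites, each with basis $e_0,\dots,e_s$ and on-site energies $0,q_1,\dots,q_s$. Set
$$\gamma=\frac1{8q_s^2},\qquad v=\sum_{i=1}^s\sqrt{2\gamma q_i}\,e_i,\qquad\Phi=-(|v\rangle\langle e_0|)^{\otimes2}-(|e_0\rangle\langle v|)^{\otimes2}.$$
Since $\|v\|^2\le1/(2q_s)$, conditions (1)–(4) hold with $J=\Delta=1$ and $r_0=2$. The ground energy $-E$ lies in $[-1,0]$. By the eigenvalue equation, the ground state is a multiple of
$$e_0\otimes e_0+\gamma\sum_{i,j}C^E_{ij}\,e_i\otimes e_j .$$
Condition (5) holds with $\alpha=1$, because the $s$ small Schmidt coefficients have total weight at most $s^{-2}$. Lemma 4.1 applies with $\beta=\gamma$ and needs $e^{O(s)}$ sites.

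*Item 2.* Let $L=q_s$. A basis for $L$ three-level sites is given by words $w\in\{0,\mathsf a,\mathsf b\}^L$. With $w_0=0$, let $A_0$ be diagonal with entries
$$\#\{j:w_j=\mathsf b\}+\#\{1\le j\le L:w_j\ne w_{j-1}\}.$$
Its unique ground state is $0^L$, and its gap is at least $1$. The word $e_i=\mathsf a^{L-q_i+2}\mathsf b^{q_i-2}$ has energy $q_i$.

Let $D$ be the sum of the following local transitions:

- $0\to\mathsf a$ on site $1$;
- $\mathsf a0\to\mathsf{aa}$ and $\mathsf b0\to\mathsf{bb}$ on each pair $(j-1,j)$;
- $\mathsf a0\to\mathsf{ab}$ on $(j-1,j)$, with a coefficient $\vartheta_j\in[0,1]$.

Put $A=A_0-t(D+D^*)$ with $t=e^{-L^2}$. Since $\|D\|\le CL$, its ground state has a perturbation series $\Omega=\sum_kt^k\Omega_k$ with $\Omega_0=0^L$ and $\|\Omega_k\|\le(CL)^k$.

Each application of $D+D^*$ advances the last nonzero letter by at most one site. Hence the words in $\Omega_k$ vanish beyond site $k$. Those with $w_k\ne0$ arise only by writing $k$ letters from left to right, dividing by the $A_0$-energy after each step. If $X$ projects onto $w_L=\mathsf b$, it follows that $X\Omega_k=0$ for $k<L$ and
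$$X\Omega_L=\sum_{j=2}^L\frac{\vartheta_j}{\pi_j}\,\mathsf a^{j-1}\mathsf b^{L-j+1},\qquad1\le\pi_j\le(2L)^L,$$
with $\pi_j$ independent of $\vartheta$. For $\gamma=(2L)^{-2L-1}$ we can thus choose $\vartheta$ so that $X\Omega_L=v:=\sum_i\sqrt{2\gamma q_i}\,e_i$. After normalizing $\Omega$, we have $X\Omega=t^L(v+o(\gamma))$.

The molecule consists of two mirror copies, with Hamiltonian
$$H'=A\otimes I+I\otimes A-tX\otimes X .$$
It differs from $H_0'=A_0\otimes I+I\otimes A_0$ by $O(Lt)$. For large $s$ it therefore has a simple lowest eigenvalue $E'$ and gap at least $1/2$.

Put $u=\Omega\otimes\Omega$, and let $\mathcal R$ be the inverse of the compression of $H'-E'$ to $u^\perp$, extended by zero. It differs from the reduced inverse of $H_0'$ by $O(L^2t)=o(\gamma)$. The ground state is a multiple of
$$u+t\mathcal R(X\Omega\otimes X\Omega)=u+\gamma t^{2L+1}\Big(\sum_{i,j}C^0_{ij}\,e_i\otimes e_j+o(1)\Big).$$
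Lemma 4.1 applies with $\beta=\gamma t^{2L+1}$ and needs $e^{O(L^3)}$ sites. So we can take $s\ge c\log\log d$.

*Item 3.* The molecule has two sites, each with a basis $e_w$ indexed by the finite binary words. The on-site energies are $2^{|w|}-1$. Put
$$X_be_w=2^{-|w|-2}e_{wb},\qquad\Phi=-\sum_{b\in\{0,1\}}(X_b\otimes X_b+X_b^*\otimes X_b^*).$$
Conditions (1)–(4) hold, with $\|\Phi\|\le1/4$ and $\Delta=1/2$. The ground state $\phi$ satisfies $\|(H_1+H_2)\phi\|\le1/2$, which gives (5) with $\alpha=1$.

The span of the vectors $e_w\otimes e_w$ is invariant, and all off-diagonal entries are nonpositive. Hence $\phi=\sum_w\sigma_we_w\otimes e_w$ with $\sigma_w\ge0$ and $\sigma_\emptyset\ge1/2$. The eigenvalue equation gives $\sigma_{wb}\ge8^{-|w|-2}\sigma_w$. For each $l\ge1$, at least $2^l$ coefficients therefore exceed $2^{-Cl^2}$.

Suppose $\chi$ has TT rank less than $2^l$ and $\|\chi-\phi^{\otimes N}\|\le1/2$. As in Lemma 4.1, some $\chi_i=\iota_i^*\chi$ satisfies $\|(I-P)\chi_i\|\le1/(2\sqrt N)$. It also has $|\langle\phi,\chi_i\rangle|\ge1/2$ and Schmidt rank less than $2^l$. Hence $2^{-Cl^2}\le N^{-1/2}$, that is, $l\ge c\sqrt{\log d}$. ∎

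## Appendix A. Proofs for Section 3

### Proof of Lemma 3.1

Take a single site or a left half-line, and write $H=H'+H''+B$. Here $H'$ acts on the region, $H''$ acts on its complement, and $B$ consists of the crossing interactions, so $\|B\|\le2J$. Distribute constants so that $\min\operatorname{spec}H'=0$. Then $H''+2J\ge0$, and this operator commutes with $H'$. Hence
$$\|H'\psi\|\le\|(H'+H''+2J)\psi\|\le4J.$$
This bounds $H_j\psi$ and $\xi_x$. Assumption 2.1(3) then bounds $H_j\Phi_i\psi$. The eigenvalue equation gives $\|H_j^2\psi\|\le\|H_j\sum_iH_i\psi\|\le Cd$.

Let $A,B$ be contractions on $\mathcal L,\mathcal R$, and put $A(t)=e^{itH}Ae^{-itH}$. By [NRSS, Theorem 2.1],
$$\|[A(t),B]\|\le C(e^{v|t|}-1)e^{-\ell},$$
with $v$ depending only on $J$. As in [HK], the spectral theorem gives
$$\frac i{2\pi}\int\langle[A(t),B]\rangle\,e^{-t^2/(2\ell)}\,\frac{dt}t=\frac12\langle AFB+BFA\rangle,\qquad F=\operatorname{erf}\big(H\sqrt{\ell/2}\big).$$
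Splitting the integral at $|t|=\ell/(2v)$ bounds the left side by $Ce^{-c\ell}$. By the gap, $\|F-(I-P_0)\|\le e^{-c\ell}$. Hence $|\langle AB\rangle-\langle A\rangle\langle B\rangle|\le Ce^{-c\ell}$.

Compress both half-lines to their leading $r$ Schmidt vectors. This changes the difference in (3.2) by at most $Cr^{-\alpha}$ in trace norm. It leaves $r^4$ matrix entries, each at most $Ce^{-c\ell}$. Taking $r=\lceil e^{c\ell/8}\rceil$ proves (3.2). ∎

### Proof of Lemma 3.2

Let $\psi=\sum_\mu\sigma_{i,\mu}\,l_{i,\mu}\otimes r_{i,\mu}$ be the Schmidt decomposition after block $i$. Assumption 2.1(5) with $r=\lceil1/\tau\rceil$ gives
$$\sum_{\sigma_{i,\mu}<\tau}\sigma_{i,\mu}^2\le C\tau^c.\tag{A.1}$$
Let $E_i$ have an orthonormal basis $e_\mu$ indexed by the coefficients $\sigma_{i,\mu}\ge\tau$. Then $\dim E_i\le\tau^{-2}$. Define
$$\Gamma_i(e_\mu\otimes e_{\mu'})=\frac{(\langle l_{i-1,\mu}|\otimes I\otimes\langle r_{i,\mu'}|)\psi}{\sigma_{i-1,\mu}\,\sigma_{i,\mu'}}\in\mathcal B_i.\tag{A.2}$$
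By (3.2), the entries of $\Gamma_i^*\Gamma_i-I$ are at most $C\tau^{-4}e^{-cm}$, so its norm is at most $C\tau^{-8}e^{-cm}$. Choose $\tau=e^{-cm/16}$ with this $c$. The polar factor $V_i$ of $\Gamma_i$ is then an isometry, and $V_i\approx\Gamma_i$.

Apply to $\psi$, from left to right, the projections onto the retained vectors $r_{i,\mu}$. The result is
$$\Big(\bigotimes_i\Gamma_i\Big)\bigotimes_i\sum_\mu\sigma_{i,\mu}\,e_\mu\otimes e_\mu .$$
Its distance from $\psi$ is at most the sum of the discarded norms, which is negligible by (A.1). Replace $\Gamma_i$ by $V_i$ and normalize the bond vectors to obtain $\omega_i$. Only $O(d)$ factors change, so this error is also negligible. ∎

### Proof of Lemma 3.3

The projection $Q=Q_{[i+1,\infty)}$ commutes with $H_j$ and $\Phi_j$ for $j\le x$, and $Q\psi\approx\psi$. Thus $(I-Q)\Phi_j\psi\approx0$, and
$$\|(I-Q)H_j\psi\|^2=\langle H_j^2\psi,(I-Q)\psi\rangle$$
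is negligible. Summing over $j\le x$ gives $Q\xi_x\approx\xi_x$. For $Q_{(-\infty,i-1]}$, use the second expression for $\xi_x$ in (3.1). ∎

### Proof of Lemma 3.4

Label the blocks of the window by $-m,\dots,m$, and put $\kappa=\eta/m^2$.

*Construction.* Let $E_i'\subset E_i$ correspond to the Schmidt coefficients that are at least $\tau'$. Let $\omega_i'$ be the projection of $\omega_i$ onto $E_i'\otimes E_i'$. By (A.1), we can achieve $\|\omega_i-\omega_i'\|\le\kappa$ with $1/\tau'$ moderate.

For indices in $E'_{i-1}\otimes E_i'$, the vector (A.2) is within $C\tau'^{-2}r^{-\alpha}$ of Schmidt rank $r$ at every cut in the block. Its image under each $H_j$ in the block has norm at most $C\tau'^{-2}$. Apply the TT-SVD bound and then the product projection $\bigotimes_j\mathbf 1[H_j\le\Lambda]$. This gives a vector of TT rank at most $r$, with error at most $Cm\tau'^{-2}(r^{-\alpha}+\Lambda^{-1})$.

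For moderate $r$ and $\Lambda$, these vectors define a map $v_i:E'_{i-1}\otimes E_i'\to\mathcal B_i$ within $\kappa$ of the restriction of $V_i$. Define $W'$ like $W=W_{[-m,m]}$, using $v_i$ and $\omega_i'$. Let $\Pi_a$ project onto its range. This range has moderate dimension and consists of vectors of moderate TT rank. So $\Pi_a$ has moderate rank, and (c) holds.

The map $W'$ is within $Cm\kappa$ of the restriction of $W$ to $E'_{-m-1}\otimes E'_m$. Let $\Pi^0$ project onto the range of that restriction. Then
$$\|\Pi_a-\Pi^0\|\le Cm\kappa,\qquad\Pi^0\le Q_{[-m,m]},\qquad\|(I-\Pi^0)\psi'\|\le2\kappa .$$
Together with (3.3), these give (a) and (b).

*Proof of (d).* Let $\mathcal Z$ be the range of $Q_{(-\infty,-1]}Q_{[1,\infty)}$. It contains $\psi'$ and $\xi_a'$. It is the image of $E_{-1}\otimes\mathcal B_0\otimes E_0$ under the isometry
$$\zeta\mapsto\Big(\bigotimes_{i\ne0}V_i\Big)(\cdots\otimes\omega_{-2}\otimes\zeta\otimes\omega_1\otimes\cdots).$$
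We compute $W'^*$ on $\mathcal Z$ by contracting outward from the center. For $i\ge1$, one step is the map
$$\Theta_i:E'_{i-1}\otimes E_{i-1}\to E_i'\otimes E_i,\qquad\Theta_iu=(\langle\omega'_{i-1}|\otimes I\otimes I)(I\otimes v_i^*V_i\otimes I)(u\otimes\omega_i).$$
Now $v_i^*V_i$ is within $\kappa$ of the projection onto $E'_{i-1}\otimes E_i'$. Hence $\Theta_i$ is within $\kappa$ of $|\omega_i'\rangle\langle\omega_{i-1}'|$. Its two largest singular values satisfy $s_1\le1+\kappa$ and $s_2\le\kappa$.

The product $s_1s_2$ is the norm of the exterior square, so it is submultiplicative. For $\Theta^+=\Theta_m\cdots\Theta_1$ we obtain
$$s_1(\Theta^+)\le2,\qquad s_2(\Theta^+)\le(2\kappa)^{m/2}.$$
The same holds for the left contraction $\Theta^-$. Up to isometries,
$$W'^*|_{\mathcal Z}=(\Theta^-\otimes\Theta^+)(I\otimes v_0^*\otimes I).$$
Its second singular value is therefore negligible. The same is true of $\Pi_a|_{\mathcal Z}$, since $\Pi_a=W'(W'^*W')^{-1}W'^*$.

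As $\|\Pi_a\psi'\|\ge1/2$, it follows that $\Pi_a\xi_a'\approx\lambda_a\Pi_a\psi'$ for some $|\lambda_a|\le C$. This is (d). Finally, $\langle\psi,\xi_a\rangle=0$ gives
$$\lambda_a\|\Pi_a\psi\|^2\approx-\langle(I-\Pi_a)\psi,\xi_a\rangle,$$
so $|\lambda_a|\le C\eta$. ∎

### Proof of Lemma 3.5

We use an exponential sum $\mathsf e(x)=\sum_kc_ke^{-t_kx}$ with $O(m^2)$ terms, $c_k,t_k>0$, and
$$|\mathsf e(x)-1/x|\le e^{-m},\qquad x\,\mathsf e(x)\le2\qquad(x\ge1).\tag{A.3}$$
It is the trapezoidal rule for $1/x=\int\exp(s-xe^s)\,ds$, with step $c/m$ and truncated to $|s|\le Cm$; see [BM].

In this proof, take the projections of Lemma 3.4 with $\eta=1/m$. For $a-m\le b<a<b'\le a+m$, put
$$R_{bb'}=\Pi_b\Pi_{b'}\prod_{b<k<b',\ k\ne a}N_k .$$
These cheap projections sum to $(I-N_{a-m}\cdots N_{a-1})(I-N_{a+1}\cdots N_{a+m})$. By (3.4), $\sum R_{bb'}\xi_a\approx\xi_a$. So it suffices to represent $R\xi_a$ for one $R=R_{bb'}$.

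Define
$$U=I+\sum_{x_b<j\le x_a}(H_j-\Lambda)_+,\qquad U'=I+\sum_{x_a<j\le x_{b'}}(H_j-\Lambda)_+ .$$
By Lemma 3.4(c), both commute with $R$. The operators
$$B=H_{(x_b,x_a]}+\lambda_b-U,\qquad B'=\lambda_{b'}-H_{(x_a,x_{b'}]}+U'$$
are cheap. By (3.1) and Lemma 3.4(d), applied at $b$ and at $b'$,
$$R\xi_a\approx UR\psi+RB\psi,\qquad R\xi_a\approx-U'R\psi+RB'\psi .$$
Multiply the first relation by the contraction $U'/(U+U')$, multiply the second by $U/(U+U')$, and add. The unbounded terms cancel:
$$R\xi_a\approx(U+U')^{-1}(U'RB+URB')\psi .$$
By Lemma 3.1, $\|U'B\psi\|$ and $\|UB'\psi\|$ are moderate. We may therefore replace $(U+U')^{-1}$ by $\mathsf e(U+U')$.

Each $e^{-t(U+U')}$ is a product operator. Together with (A.3), this shows that $\mathsf e(U+U')U$ and $\mathsf e(U+U')U'$ are cheap. Summing $\mathsf e(U+U')(U'RB+URB')$ over $b,b'$ gives $Y_a$. ∎

### Proof of Lemma 3.6

By Fourier interpolation, $S$ is a linear combination of the operators $\prod_{a\in\mathcal A}(\Pi_a+zN_a)$ with $z^{2M+1}=1$. So $S$ is cheap.

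Next, $I-S\le\sum_{|\mathcal T|=m+1}\prod_{b\in\mathcal T}N_b$, where $\mathcal T\subset\mathcal A$. For $v=\psi'$ or $v=\xi_a'$, (3.4) gives
$$\|(I-S)v\|^2\le C(2M)^{m+1}M^{-2m}.$$
Hence $S\psi\approx\psi$ and $S\xi_a\approx\xi_a$.

With the sign $+$ on $\mathcal S_{i+2}$ and $-$ on $\mathcal S_{i-1}$, set
$$Z=\frac1M\sum_{a\in\mathcal A}\pm\big(SN_a(Y_a-\lambda_a)+\lambda_a\big)-\frac1M\Phi_y .$$
Lemmas 3.4(d) and 3.5 give $SN_a(Y_a-\lambda_a)\psi\approx\xi_a-\lambda_a\psi$. By (3.1), $Z\psi\approx\bar H\psi$.

The operator Cauchy–Schwarz inequality gives
$$\Big\|\sum_a\pm SN_a(Y_a-\lambda_a)\Big\|\le\Big\|\sum_aSN_a\Big\|^{1/2}\Big(\sum_a\|Y_a-\lambda_a\|^2\Big)^{1/2}\le\sqrt{2mM}\,\big(1+\sup_a\|Y_a\|\big).$$
By (3.5), $\|Z\|\le m^{-2}+C/M\le1/m$. ∎

### Proof of Lemma 3.7

We paste a piece of an arbitrary state into $\psi$ and repair the two seams. The device of locally undoing a swap of two copies is due to Kitaev and Hastings; see [H13].

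*One seam.* Let $\ell$ be a large constant. Put $\Omega=\psi\otimes\psi$, and let $F_x$ swap the two copies of all sites $j>x$. Swapping all sites $j\le x$ instead has the same effect on $\Omega$.

Trace out both copies of $(x-\ell,x+\ell]$. By (3.2), the reduced states of $\Omega$ and $F_x\Omega$ are both within $Ce^{-c\ell}$ of the same fourfold product. Let $\mathsf p$ be the product of $\mathbf 1[H_j\le\ell^4]$ over the traced-out sites. It commutes with $F_x$, and $\|(I-\mathsf p)\Omega\|\le C\ell^{-3}$.

By Uhlmann's theorem [U], the distance between two bipartite vectors, minimized over unitaries on one factor, is the Bures distance of their reduced operators on the other factor. This is a metric, and it is bounded by the square root of the trace-norm distance. Apply the theorem to $\mathsf p\Omega$ and $\mathsf pF_x\Omega$. We obtain a unitary $O_x$ on the range of $\mathsf p$, extended by the identity, such that
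$$\delta:=O_xF_x\Omega-\Omega\quad\text{satisfies}\quad\|\delta\|\le C\ell^{-3}.$$

Let $H_j$ and $h_j$ act on the first copy. Since $O_x$ commutes with $(H_j-\ell^4)_+$, Lemma 3.1 gives $\|(H_j-\ell^4)_+\delta\|\le C$. Hence $\langle\delta,H_j\delta\rangle\le\ell^4\|\delta\|^2+C\|\delta\|$. Using $\langle h_j\rangle=0$ and $\|h_j\Omega\|\le C$, we get
$$|\langle\Omega+\delta,h_j(\Omega+\delta)\rangle|\le C\ell^{-2}.\tag{A.4}$$

*Two seams.* Let $a\in\mathcal S_{i-1}$ and $b=a+3M$. For a unit vector $\phi$ in the domain of $H$, put
$$\Psi=O_{x_a}O_{x_b}F_{x_a}F_{x_b}(\psi\otimes\phi).$$
If $j$ is farther than $\ell$ from both seams, then $\langle\Psi,h_j\Psi\rangle$ equals $\langle\phi,h_j\phi\rangle$ between the seams and $0$ outside them. Therefore
$$\langle\Psi,(H\otimes I)\Psi\rangle=\langle\phi,(H_{(x_a,x_b]}+X_a+X_b)\phi\rangle .$$
Here $\langle\phi,X_a\phi\rangle$ is the sum of $\langle\Psi,h_j\Psi\rangle$ over $|j-x_a|\le\ell$, minus the terms of $\langle\phi,H_{(x_a,x_b]}\phi\rangle$ with such $j$. The operator $X_b$ is defined in the same way.

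Each of $X_a,X_b$ acts within distance $\ell+1$ of its seam, hence on a central block. Both have norm at most $C\ell^5$. Indeed, $\|O_x^*H_jO_x-H_j\|\le\ell^4$, and after the swap each $H_j$ either cancels a subtracted term or is evaluated in $\psi$. Taking $\phi=\psi$ and using (A.4) gives $|\langle X_a\rangle|,|\langle X_b\rangle|\le C/\ell$.

On the other hand, $H\ge\Delta(I-P_0)\ge\Delta(I-Q_i)$ up to a negligible error. Also $\langle\Psi,(Q_i\otimes I)\Psi\rangle=\langle\phi,Q_i\phi\rangle$. Thus, up to a negligible error,
$$H_{(x_a,x_b]}+X_a+X_b\ge\Delta(I-Q_i).$$
Decomposing with respect to $\Pi_a+N_a=I$ and using Lemma 3.4(b), we find
$$X_a\le\|\Pi_aX_a\Pi_a\|+\ell^{-1}+(\|X_a\|+\ell\|X_a\|^2)N_a\le C/\ell+C\ell^{11}N_a$$
for large $m$. The same holds at $b$.

Now average over $a$, and use $\sum_{a\in\mathcal A}N_a\le m+2M(I-S)$ and $\|\Phi_y\|\le J$. Choosing first $\ell$ and then $C_1$ large proves the inequality. It extends to the domain of $\bar H$, for which the domain of $H$ is a core. ∎

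### Proof of Lemma 3.8

Let $L$ be the moderate number of sites on which $\bar H$ acts. Write
$$\bar H=U+B,\qquad U=I+\sum_jw_jH_j,\quad 1/M\le w_j\le1,\tag{A.5}$$
with $B$ cheap. Put $\mathsf p=\bigotimes_j\mathbf 1[H_j\le\Lambda']$ on these sites. For $\varphi\in\{1-f,g\}$,
$$\|\varphi(\bar H)(I-\mathsf p)\|\le\|\varphi(\bar H)U\|\,\|U^{-1}(I-\mathsf p)\|\le(2+\|B\|)M/\Lambda'.$$
So it suffices to approximate $\mathsf p\varphi(\bar H)\mathsf p$ for a moderate $\Lambda'$.

The map $t\mapsto\mathsf pe^{it\bar H}\mathsf p$ has a moderate Lipschitz constant. By Riemann sums and adjoints, it suffices to approximate this operator for a single $t\in[0,1]$. By confinement, $q=2+\log\dim\operatorname{ran}\mathsf p$ is moderate.

We apply Maurey's sampling method [P] to the Dyson series, independently on each bond. The Dyson series is used across a single cut in [AHS]. Write the interaction of $\bar H$ on bond $j$ as $\sum_sc_{j,s}\hat A_{j,s}\otimes\hat B_{j,s}$, with contractions as factors, $c_{j,s}\ge0$ and $c_j:=\sum_sc_{j,s}\le J$. Let $\pi_j$ be independent Poisson processes on $[0,t]$ in which points with mark $s$ occur at rate $c_{j,s}$.

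Evolve for time $t$ with the on-site and constant terms of $\bar H$. Insert $i\hat A_{j,s}\otimes\hat B_{j,s}$ at each marked point, multiply by $e^{t\sum_jc_j}$, and compress by $\mathsf p$. Call the result $F$. It has three properties:

- $F$ is a product operator whose $j$th factor depends only on $\pi_{j-1}$ and $\pi_j$.
- $\mathbb EF=\mathsf pe^{it\bar H}\mathsf p$, by the Dyson series.
- Averaging over all bonds outside a set $\mathcal T$ gives an operator of norm at most $e^{J|\mathcal T|}$. Indeed, the averaged bonds resum to unitary evolutions between the remaining insertions.

Let $\mathbb E_j$ be the expectation over $\pi_j$, and let $\hat{\mathbb E}_j$ be the average over $r$ independent samples of $\pi_j$. Then $\hat F=\prod_j\hat{\mathbb E}_jF$ has rank at most $r$, with the sample labels as bond indices.

For random matrices, put $[F]_q=(\mathbb E\operatorname{tr}|F|^q)^{1/q}$. Independent centered matrices satisfy $[\sum_kF_k]_q^2\le(q-1)\sum_k[F_k]_q^2$ for $q\ge2$ [RX]. Applying this conditionally on the other bonds shows that $D_j=\hat{\mathbb E}_j-\mathbb E_j$ has norm at most $2\sqrt{q/r}$ with respect to $[\,\cdot\,]_q$. Expand $\prod_j(\mathbb E_j+D_j)$ and use the third property:
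$$\mathbb E\|\hat F-\mathbb EF\|\le e\sum_{\mathcal T\ne\emptyset}\big(2e^J\sqrt{q/r}\big)^{|\mathcal T|}\le e\Big[\big(1+2e^J\sqrt{q/r}\big)^L-1\Big].$$
A moderate $r$ makes this smaller than any prescribed inverse power of $m$. Some choice of samples then attains that error. ∎

### Proof of Lemma 3.9

With $U,B$ as in (A.5), we have $(f(\bar H)-g(\bar H)B)U^{-1}=g(\bar H)$. Hence
$$f(\bar H)-g(\bar H)Z=\big(f(\bar H)-g(\bar H)B\big)\big(I+U^{-1}(B-Z)\big).$$
The second factor maps $\psi$ to $U^{-1}(\bar H-Z)\psi\approx0$. We approximate it with negligible error by (A.3). We approximate the first factor only to a small inverse power of $m$, by a cheap operator $A$ from Lemma 3.8. This gives a cheap operator
$$G=A\big(I+\mathsf e(U)(B-Z)\big),\qquad G\psi\approx0,\qquad\|G-f(\bar H)\|\le2/m .$$
Put $T_i=(G^*G+I-S)/5$. Then $0\le T_i\le I$ and $T_i\psi\approx0$. The support is as claimed because $M>m+1$.

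For the lower bound, take $\theta=\Delta/80$ in Lemma 3.7. Given a unit vector $\phi$, put $\phi_0=\mathbf 1[|\bar H|\le\theta]\phi$. Since $f$ is bounded away from zero outside $[-\theta,\theta]$, we have $\|\phi-\phi_0\|\le C\|f(\bar H)\phi\|$. Lemma 3.7 gives
$$\|(I-Q_i)\phi_0\|^2\le\tfrac1{40}+C\|(I-S)\phi_0\|^2 .$$
Consequently, for large $m$,
$$\|(I-Q_i)\phi\|^2\le\tfrac1{20}+C\|(I-S)\phi\|^2+C\|f(\bar H)\phi\|^2\le\tfrac1{10}+C'\langle\phi,T_i\phi\rangle .$$
This is the required inequality. ∎
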